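# Independent surrogate multipliers in quasiconvex vector minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In surrogate duality for quasiconvex vector minimization over a closed convex cone, each dual feasible point is certified by one linear inequality. When several such inequalities are imposed together, their nonnegative combinations may certify further points. We ask whether this can be avoided altogether. We consider $p\ge 2$ nonnegative criteria, ordered componentwise, and the set $Z$ of nonnegative vectors having a coordinate at most one. We construct one Lipschitz quasiconvex objective, and one multiplier for each point of $Z$, such that the inequalities belonging to any subset of $Z$ certify only the points forced by monotonicity, closure and nonnegativity. Equivalently, every normalized closed upper set is the closed upper image of this objective over some cone, and the cones can be chosen to preserve inclusions. The least number of variables of an upper semicontinuous quasiconvex objective with this property lies between $2\cdot 3^{p-1}$ and $2p\cdot 3^{p-1}$. With more variables, the objective can be taken semialgebraic. For every nonsimplicial ordering cone in $\mathbb R^p$, some finitely generated upper set is not the closed upper image of any problem of the class considered.

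**Keywords** Vector optimization · Surrogate duality · Quasiconvexity · Dual image set

**Mathematics Subject Classification** Primary 90C29 · Secondary 90C26 · 90C46 · 26B25

## 1 Introduction

A dual feasible point is a bound for the primal problem, and its multiplier is a proof of that bound. In surrogate duality (Greenberg and Pierskalla 1970), this proof is particularly simple. Martínez-Legaz and Sosa (2022) showed that, for an upper semicontinuous quasiconvex objective, a closed convex feasible cone can be replaced by a single halfspace. Martínez-Legaz and Tammer (2026) extended this to vector objectives. Their dual problem consists in maximizing over a set $\Psi^1$, each point of which is certified by one inequality $\langle x,x^*\rangle\ge0$.

The certificates of different points interact. If a cone satisfies two inequalities, it satisfies their sum, and the sum may certify a point that neither of them certifies. For a convex objective such interaction is unavoidable, because the upper image is convex. This suggests the following question: *can the multipliers of a quasiconvex objective be completely independent of each other, and how many variables does this require?* For such an objective, the dual image set could be prescribed at will by selecting constraints from a fixed list.

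Three lines of earlier work are related to this question.

- The sets of utility vectors attainable in markets with concave utilities were characterized by Billera and Bixby (1973).
- For quasiconcave utilities, Weber (1977) realized every finite union of corners, and Weber (1978) every compactly generated set that becomes convex after a continuous increasing rescaling of the axes. Billera and Weber (1979) obtained a dense family of attainable sets with $p$ traders and at most $p(p-1)/2$ commodities. These are the closest results known to us. They treat one set at a time, and the utilities may depend on the set.
- Matrices of low rank with prescribed signs or zeros are studied in complexity theory; see Göös et al. (2025). From this area we borrow the device of Beigel et al. (1995), who add rational approximations of sign functions and then clear denominators.

We show that, for $p\ge2$ criteria ordered componentwise and under a normalization explained in Sect. 3, independent multipliers exist in finite dimension. The least dimension is $3^p$ up to a factor of order $p$. The upper bound uses lacunary digit expansions. The lower bound rests on a rank inequality for kernels that vanish whenever their two arguments share a coordinate. This zero pattern alone cannot force a rank above $2^p$, as $\prod_j(y_j-z_j)$ shows; the base three comes from the signs. We have not found the question, or this inequality, in the literature.

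Section 2 recalls the dual problem. In Sect. 3, we define independence and state the main theorem. Its two bounds are proved in Sects. 4 and 5. Section 6 treats semialgebraic objectives and other ordering cones, and Sect. 7 concludes.

## 2 Preliminaries

Let $X$ be a real topological vector space and $D\subset\mathbb R^p$ a pointed closed convex cone with nonempty interior. We write $y\le z$ if $z-y\in D$, and $y<z$ if $z-y\in\operatorname{int}D$. A set $A$ is an *upper set* if $A+D=A$.

A function $f:X\to\mathbb R^p$ is *$D$-quasiconvex* if the sets $\{x: f(x)\le z\}$ are convex, and *$D$-uppsc* if the sets
$$U_z:=\{x\in X: f(x)<z\}$$
are open. We call $f$ *admissible* if it has both properties. In that case $U_z$ is also convex. If $f$ is $D$-uppsc, then $\ell\circ f$ is upper semicontinuous for every $\ell$ in the dual cone $D^+$ (Martínez-Legaz and Tammer 2026, Proposition 8). For $D=\mathbb R^p_+$, admissibility means that all components of $f$ are quasiconvex and upper semicontinuous.

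Let $f$ be admissible and $K\subseteq X$ a closed convex cone. If $K\cap U_z=\emptyset$, the separation theorem gives some $x^*\in K^+$ that is negative on $U_z$. We call it a *surrogate multiplier* for $z$.

For $a\in\mathbb R^p$ and $k\in\operatorname{int}D$, let $\varphi_{a-D,k}(y):=\inf\{t: y\le a+tk\}$. This function is monotone, and $\varphi_{a-D,k}(y)<t$ if and only if $y<a+tk$. The dual image set of Martínez-Legaz and Tammer (2026) is
$$\Psi^1:=\Big\{y:\ \exists x^*\in K^+,\ \exists k\in\operatorname{int}D:\ \inf_{\langle x,x^*\rangle\ge0}\varphi_{a-D,k}(f(x))\ge\varphi_{a-D,k}(y)\Big\}.$$
Their weak duality theorem (Theorem 17) states that $f(K)\cap(\Psi^1-\operatorname{int}D)=\emptyset$.

## 3 Dual image sets and independent multipliers

We first express $\Psi^1$ through the *closed upper image* $\operatorname{cl}(f(K)+D)$.

**Proposition 1** *Let $f$ be admissible, and suppose that $A:=\operatorname{cl}(f(K)+D)\subseteq a+k_0+D$ for some $k_0\in\operatorname{int}D$. Then $\Psi^1=\mathbb R^p\setminus\operatorname{int}A$.*

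*Proof* Since $\operatorname{int}A=f(K)+\operatorname{int}D$, weak duality gives one inclusion. Conversely, let $y\notin\operatorname{int}A$. If $y\notin a+\operatorname{int}D$, some point $y+tk_0$ with $t\ge0$ lies on the boundary of $a+\frac12k_0+D$. This point belongs to $(a+\operatorname{int}D)\setminus A$. As $\Psi^1-D=\Psi^1$, we may therefore assume that $k:=y-a\in\operatorname{int}D$.

Let $x^*$ be a surrogate multiplier for $y$. If $\langle x,x^*\rangle\ge0$, then $f(x)\not<y$, so that $\varphi_{a-D,k}(f(x))\ge1=\varphi_{a-D,k}(y)$. Hence $y\in\Psi^1$. $\square$

From now on, except in Sect. 6.2, let $p\ge2$, $D=\mathbb R^p_+$, $\mathbf 1=(1,\dots,1)$ and $a=-\mathbf 1$. All upper images of a fixed objective contain $f(0)$, so some normalization is necessary. We consider
$$\mathcal A:=\{A: A\text{ is a closed upper set},\ \mathbf 1\in A\subseteq D\},\qquad Z:=\{z\in D:\min_i z_i\le1\}.$$
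Every nonempty closed upper set that is bounded below belongs to $\mathcal A$ after a translation and a dilation. For $T\subseteq Z$, put $A(T):=D\setminus(T-\operatorname{int}D)\in\mathcal A$.

**Definition 2** (*Independence*) Let $f:X\to D$ be admissible. Functionals $x_z^*\in X^*$, $z\in Z$, are *independent multipliers* for $f$ if, for every $T\subseteq Z$, the cone
$$K(T):=\{x\in X:\langle x,x_z^*\rangle\ge0\text{ for all }z\in T\}$$
satisfies $\operatorname{cl}(f(K(T))+D)=A(T)$.

By Proposition 1, the dual image set of $f$ over $K(T)$ is then
$$\Psi^1=\operatorname{cl}(T-D)\cup(\mathbb R^p\setminus\operatorname{int}D).$$
This is the smallest possible dual image set of a nonnegative objective that contains $T$.

**Proposition 3** *For an admissible $f:X\to D$, the following assertions are equivalent:*

1. *$f$ has independent multipliers.*
2. *There are closed convex cones $K_A$, $A\in\mathcal A$, such that $\operatorname{cl}(f(K_A)+D)=A$, and $K_A\subseteq K_{A'}$ whenever $A\subseteq A'$.*
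3. *There are $x_z^*\in X^*$, $z\in Z$, such that*
   - *(a) $x_z^*$ is negative on $U_z$;*
   - *(b) for all $y\in D$ and $\delta>0$, some $x\in X$ satisfies $f(x)\le y+\delta\mathbf 1$ and $\langle x,x_z^*\rangle\ge0$ for all $z\in Z$ with $y\not<z$.*

*Functionals satisfying (a) and (b) are independent multipliers.*

*Proof* 1 ⇒ 2. For $A\in\mathcal A$, we have $D\setminus A\subseteq Z$ and $A(D\setminus A)=A$. Take $K_A:=K(D\setminus A)$.

2 ⇒ 3. The cone $K_{A(\{z\})}$ misses $U_z$. Let $x_z^*$ be a corresponding surrogate multiplier. Given $y\in D$, the set $A:=\{y,\mathbf 1\}+D$ is contained in $A(\{z\})$ whenever $y\not<z$. Some $x\in K_A$ satisfies $f(x)\le y+\delta\mathbf 1$, and this proves (b).

3 ⇒ 1. By (a), $f(K(T))\subseteq A(T)$. If $y\in A(T)$, then $y\not<z$ for all $z\in T$. So (b) gives $y+\delta\mathbf 1\in f(K(T))+D$ for every $\delta>0$. $\square$

In assertion 2, the condition $f(X)\subseteq D$ is no restriction, since each $f_i$ can be replaced by $\max\{f_i,0\}$. Our main result is the following.

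**Theorem 4** *Let $p\ge2$, and let $d(p)$ be the least $d$ for which some admissible $f:\mathbb R^d\to\mathbb R^p_+$ has independent multipliers. Then*
$$2\cdot3^{p-1}\le d(p)\le 2p\cdot3^{p-1}.$$

**Remark 5** The closure in Definition 2 cannot be dropped. Let $p=3$ and
$$A:=\big(\{(t,1-t,0):0\le t\le1\}\cup\{(0,0,1)\}\big)+D.$$
Suppose that $X$ is separable, $f$ is admissible and $\operatorname{cl}(f(K)+D)=A$. Let $0<t<1$, and assume that $f(x)\le(t,1-t,0)$ for some $x\in K$. Choose $x'\in K$ with $f_1(x')<t$ and $f_2(x')<1-t$.

A point $x''$ of the open segment $(x,x')$ close to $x$ satisfies $f_1(x'')\le t$, $f_2(x'')\le1-t$ and $f_3(x'')<1$. Since $f(x'')\in A$, we get $f_1(x'')=t$. Thus $x''$ is interior to $\{f_1\le t\}$ but lies outside the open convex set $\{f_1<t\}$, which is the interior of its closure. Hence $f_1=t$ on a nonempty open set. By separability, this happens for only countably many $t$.

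All the points $(t,1-t,0)$ are weakly maximal in $\Psi^1$. So converse strong duality, which Martínez-Legaz and Tammer (2026) propose to investigate, fails for every admissible problem on a separable space with this closed upper image.

## 4 Existence of independent multipliers

The next lemma is a digit version of the snowflake embeddings of Assouad (1983). Put $\tau(t):=t/(1+t)$.

**Lemma 6** *For every $\varepsilon>0$, there are bounded, strictly increasing functions $\alpha,\beta:[0,\infty)\to\mathbb R$ such that, for $s<t$,*
$$(1+\varepsilon)(\beta(t)-\beta(s))\le(\alpha(t)-\alpha(s))^2\le(1+2\varepsilon)(\beta(t)-\beta(s)).$$

*Proof* Let $t_1,t_2,\dots$ be the binary digits of $\tau(t)$, taken with infinitely many zeros. For $0<q<1/2$, put
$$\alpha(t):=\sum_k t_kq^k,\qquad\beta_0(t):=\sum_k t_kq^{2k}.$$
Let $s<t$, and let $k$ be the first position where the digits differ. Then both $q^{-k}(\alpha(t)-\alpha(s))$ and $q^{-2k}(\beta_0(t)-\beta_0(s))$ differ from $1$ by at most $q/(1-q)<1$. So both functions are strictly increasing, and $(\alpha(t)-\alpha(s))^2/(\beta_0(t)-\beta_0(s))\to1$ uniformly as $q\to0$. Take $q$ small and $\beta:=\beta_0/(1+3\varepsilon/2)$. $\square$

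Define
$$\kappa(s,t):=\beta(t)-\beta(s),\qquad Q(s,t):=(\alpha(t)-\alpha(s))^2-\kappa(s,t).$$
Lemma 6 gives
$$\varepsilon\kappa(s,t)\le Q(s,t)\le2\varepsilon\kappa(s,t)\quad(s\le t),\qquad Q(s,t)\ge2|\kappa(s,t)|\quad(s>t).\tag{1}$$
The dimension count rests on the fact that, for fixed $t$,
$$\kappa(\cdot,t)\in\operatorname{span}\{1,\beta\},\qquad Q(\cdot,t)\in\operatorname{span}\{1,\alpha,\alpha^2+\beta\}.\tag{2}$$

**Lemma 7** *Let $\kappa,Q$ be any real functions on $[0,\infty)^2$ such that $Q\ge0$, $\kappa(s,t)\ge2pQ(s,t)$ for $s\le t$, and $\kappa(s,t)\ge-Q(s,t)$ for $s>t$. Let $c>0$ and $z,w\in D$. If $z_k\le w_k$ and $Q(z_k,w_k)\ge c$ for some $k$, then*
$$\sum_{i=1}^p e^{w_i-z_i}\,\kappa(z_i,w_i)\prod_{j\ne i}\big(Q(z_j,w_j)+c\big)\ge c^p.$$

*Proof* Divide the sum by $\prod_j(Q(z_j,w_j)+c)$, which is at least $c^p$. The $i$th term becomes $e^{w_i-z_i}\kappa(z_i,w_i)/(Q(z_i,w_i)+c)$. It is at least $p$ for $i=k$, nonnegative if $z_i\le w_i$, and at least $-1$ if $z_i>w_i$. So the quotient is at least $1$. $\square$

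**Theorem 8** *There are a normed space $X$ of dimension at most $2p\cdot3^{p-1}$ and a function $f:X\to\mathbb R^p_+$ with Lipschitz quasiconvex components that has independent multipliers.*

*Proof* Take $\varepsilon=1/(4p)$. By (1), Lemma 7 applies to $\kappa$ and $Q$. Let $V_i$ be the space of functions on $D$ spanned by the products $g_1(z_1)\cdots g_p(z_p)$, where $g_i\in\{1,\beta\}$ and $g_j\in\{1,\alpha,\alpha^2+\beta\}$ for $j\ne i$. Then $\dim V_i\le2\cdot3^{p-1}$. Give $X:=V_1\times\dots\times V_p$ the supremum norm. For $x=(x_1,\dots,x_p)\in X$, define
$$f_i(x):=\sup_{z\in D}\min\{z_i,\,(p+x_i(z))^+\},\qquad\langle x,x_z^*\rangle:=\sum_{i=1}^pe^{-z_i}x_i(z).$$
Each $f_i$ is finite, nonnegative and $1$-Lipschitz. It is quasiconvex, being a supremum of nondecreasing functions of linear functionals. We verify (a) and (b) of Proposition 3.

(a) Let $z\in Z$ and $f(x)<z$. Then $x_i(z)<z_i-p$ for all $i$. The function $s\mapsto e^{-s}(s-p)$ is at most $e^{-p-1}$ on $[0,\infty)$, and at most $-(p-1)/e$ on $[0,1]$. Since some $z_i\le1$,
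$$\langle x,x_z^*\rangle<(p-1)(e^{-p-1}-e^{-1})<0.$$

(b) Let $y\in D$ and $\delta>0$. Put $w:=y+\frac\delta2\mathbf 1$ and $c:=\varepsilon\min_k\kappa(y_k,w_k)>0$. For $\lambda>0$, define
$$x_i(z):=\lambda e^{w_i}\kappa(z_i,w_i)\prod_{j\ne i}\big(Q(z_j,w_j)+c\big).$$
By (2), $x\in X$. If $y\not<z$, then $z_k\le y_k$ for some $k$, and (1) gives $Q(z_k,w_k)\ge c$. Hence $\langle x,x_z^*\rangle\ge0$ by Lemma 7.

If $z_i>y_i+\delta$, then
$$x_i(z)\le-\lambda c^{p-1}\big(\beta(y_i+\delta)-\beta(w_i)\big).$$
For large $\lambda$, this is at most $-p$ for every $i$, and then $f(x)\le y+\delta\mathbf 1$. $\square$

## 5 The number of variables

We assume no regularity of the multipliers as functions of $z$. We first recover continuity on suitable subsets, and then estimate a rank.

### 5.1 Maps on products of Cantor sets

A *grid* in $\mathbb R^m$ is a product $S=S_1\times\dots\times S_m$ of subsets of $\mathbb R$ homeomorphic to the Cantor set. A *box* in $S$ is a product of nonempty clopen subsets of the factors. Boxes are grids, and they form a countable base of the topology of $S$.

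**Lemma 9** *Let $\Xi$ be a set-valued map from a grid $S$ to the unit sphere of a Euclidean space, with closed graph and nonempty values. Then $\Xi$ has a continuous selection on some grid contained in $S$.*

*Proof* The map $\Xi$ has a Borel selection, whose restriction to some dense $G_\delta$ set $G\subseteq S$ is continuous (Kechris 1995, Theorems 12.13 and 8.38). Identify all factors of $S$ with one Cantor set. By Mycielski's theorem (Kechris 1995, Theorem 19.1), it has a Cantor subset $C$ such that all $m$-tuples of distinct points of $C$ lie in $G$. Take the product of $m$ disjoint Cantor subsets of $C$. $\square$

Let $\xi,\eta:S\to\mathbb R^d$ be continuous. For a fixed direction $i$ and $s\in S_i$, let $L_s$ and $M_s$ be the spans of the values of $\xi$ and $\eta$ on the slice $\{z\in S:z_i=s\}$. We call $t\in S_i$ *regular* if

- $\dim L_t=\max_s\dim L_s$ and $\dim M_t=\max_s\dim M_s$;
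- on every nonempty relatively open subset of the slice at $t$, the values of $\xi$ span $L_t$ and those of $\eta$ span $M_t$.

**Lemma 10** *Let $m\ge2$. After replacing $S$ by a suitable box, the regular points contain a dense $G_\delta$ subset of $S_i$ for every $i$.*

*Proof* Each box determines $2m$ maximal dimensions, two for each direction. They do not increase when the box shrinks. Replace $S$ by a box that minimizes their sum. They are then the same for all boxes in $S$.

Fix $i$ and a box $U$ in the product of the other factors. The set of $t$ for which $\xi(U\times\{t\})$ spans a space of the maximal dimension is open by continuity, and dense by minimality. The same holds for $\eta$. There are countably many $U$, so Baire's theorem applies. $\square$

### 5.2 A rank inequality

**Proposition 11** *Let $S$ be a grid in $\mathbb R^m$, $m\ge1$, and let $\xi,\eta:S\to\mathbb R^d$ be continuous. Suppose that $F(z,y):=\langle\xi(z),\eta(y)\rangle$ has the following properties:*

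- *(i) $F(z,y)=0$ if $y_j=z_j$ for some $j$;*
- *(ii) $F(z,y)\ge0$ if $y_j>z_j$ for some $j$;*
- *(iii) there is no nonempty open $U\subseteq S$ such that $F$ vanishes on $U\times U$.*

*Then $d\ge2\cdot3^{m-1}$.*

*Proof* We use induction on $m$. By (iii), the open sets $\{\xi\ne0\}$ and $\{\eta\ne0\}$ are dense. At a common point, $\xi$ and $\eta$ are nonzero and, by (i), orthogonal. This settles $m=1$.

Let $m\ge2$. Pass to the box given by Lemma 10, and write $S=S'\times S_m$. For each $n$, consider the set of $t\in S_m$ such that $F((\cdot,t),(\cdot,s))\not\equiv0$ for some $s$ with $|s-t|<1/n$. It is open, and it is dense by (iii). Hence there are a regular $t\in S_m$ and a sequence $s_n\to t$ with
$$F((\cdot,t),(\cdot,s_n))\not\equiv0.\tag{3}$$
By (i), $L_s\perp M_s$ for all $s$. Put $L:=L_t$, $M:=M_t$ and $N:=(L+M)^\perp$. Denote the orthogonal projections onto these spaces by $\pi_L,\pi_M,\pi_N$.

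For $s$ near $t$, continuity shows that $\pi_L$ maps $L_s$ onto $L$. Since $\dim L_s\le\dim L$, this map has an inverse $G_s:L\to L_s$. Define $H_s:M\to M_s$ in the same way. Consider the bilinear forms
$$B_s^1(u,v):=\langle u,H_sv\rangle,\qquad B_s^2(u,v):=\langle G_su,v\rangle\qquad(u\in L,\ v\in M).$$
Expanding $\langle G_su,H_sv\rangle=0$ along $L\oplus M\oplus N$, we obtain
$$B_s^1(u,v)+B_s^2(u,v)=-\langle\pi_NG_su,\pi_NH_sv\rangle.$$
Thus $B_s^1+B_s^2$ has rank at most $\dim N$. Moreover, for $z,y\in S'$,
$$\begin{aligned}F((z,t),(y,s))&=B_s^1\big(\xi(z,t),\pi_M\eta(y,s)\big),\\ F((z,s),(y,t))&=B_s^2\big(\pi_L\xi(z,s),\eta(y,t)\big).\end{aligned}\tag{4}$$

By (3), $B^1_{s_n}\ne0$. Divide the pair $(B^1_{s_n},B^2_{s_n})$ by its norm and pass to a convergent subsequence. The limit $(B^1,B^2)$ is nonzero, and $B:=B^1+B^2$ has rank $r\le\dim N$. By (4), the kernels
$$F^\nu(z,y):=B^\nu\big(\xi(z,t),\eta(y,t)\big),\qquad\nu=1,2,$$
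are pointwise limits of positive multiples of restrictions of $F$. So they satisfy (i) and (ii) on $S'\times S'$.

Choose boxes $U,U'\subseteq S'$ such that $y_1>z_1$ for all $z\in U$ and $y\in U'$. Both $F^1$ and $F^2$ are nonnegative on $U\times U'$. Since $t$ is regular and $(B^1,B^2)\ne0$, they do not both vanish there. Hence $B\ne0$.

By regularity again, $F^1+F^2$ satisfies (iii) as well as (i) and (ii). It is the inner product of two continuous maps from $S'$ to $\mathbb R^r$, so the induction hypothesis gives $r\ge2\cdot3^{m-2}$. As $B$ is a form on $L\times M$, we also have $r\le\dim L$ and $r\le\dim M$. Therefore
$$d=\dim L+\dim M+\dim N\ge3r\ge2\cdot3^{m-1}.\qquad\square$$

### 5.3 The lower bound

**Theorem 12** *If an admissible $f:\mathbb R^d\to\mathbb R^p_+$ has independent multipliers, then $d\ge2\cdot3^{p-1}$.*

*Proof* Take functionals $x_z^*$ satisfying (a) and (b) of Proposition 3, and identify $\mathbb R^d$ with its dual. For $y\in\Omega:=(0,1)^p$, put $C_y:=K(\{z\in Z:y\not<z\})$.

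*Step 1: continuous multipliers.* For $z\in\Omega$, let $\Xi(z)$ be the set of unit vectors that are nonpositive on $U_z$ and nonnegative on $C_y$ for all $y\in\Omega$ with $y\not\le z$. By (b), $U_z\ne\emptyset$. So (a) shows that $x_z^*\ne0$ and $x_z^*/\|x_z^*\|\in\Xi(z)$. The graph of $\Xi$ is closed over $\Omega$, because the conditions $f(x)<z$ and $y\not\le z$ are open in $z$. Since $U_z$ is open, the elements of $\Xi(z)$ are negative on $U_z$.

By Lemma 9, $\Xi$ has a continuous selection $\xi$ on some grid $S^0\subset\Omega$. Choose $S^0$ and $\xi$ so that $E:=\operatorname{span}\xi(S^0)$ has the least possible dimension. Then the values of $\xi$ on every grid contained in $S^0$ span $E$.

*Step 2: limits of primal points.* Let $z^0$ be the greatest point of $S^0$. Take a grid $S^1\subseteq S^0$ all of whose points are $<z^0$. For $y\in S^1$, let $\Theta(y)$ be the set of unit vectors $v\in E$ such that, for all $z\in S^0$,
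$$\langle\xi(z),v\rangle\le0\ \text{ if }y<z,\qquad\langle\xi(z),v\rangle\ge0\ \text{ if }y\not\le z.\tag{5}$$
The graph of $\Theta$ is closed.

To see that $\Theta(y)\ne\emptyset$, use (b) to find $x^n\in C_y$ with $f(x^n)\le y+\frac1n\mathbf 1$. If $y\not\le z$, then $\langle\xi(z),x^n\rangle\ge0$. If $y<z$, then $\langle\xi(z),x^n\rangle<0$ for large $n$. Taking $z=z^0$, we see that the orthogonal projections of $x^n$ onto $E$ are eventually nonzero. Every cluster point of the normalized projections belongs to $\Theta(y)$.

Lemma 9 now gives a continuous selection $\eta$ of $\Theta$ on a grid $S\subseteq S^1$. Replace $S$ by the box given by Lemma 10, and put $F(z,y):=\langle\xi(z),\eta(y)\rangle$. Condition (ii) of Proposition 11 follows from (5). Condition (iii) holds because $\eta(y)\in E\setminus\{0\}$ and $\xi$ spans $E$ on every box.

*Step 3: the zeros.* Fix $i$. Suppose first that $y_i=z_i=t$ and $y_j<z_j$ for all $j\ne i$. Take $t_n\in S_i\setminus\{t\}$ with $t_n\to t$. Let $y^n,z^n$ be obtained from $y,z$ by replacing the $i$th coordinate with $t_n$. By (5),
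$$F(z^n,y)\,F(z,y^n)\le0.$$
Letting $n\to\infty$, we get $F(z,y)=0$.

Now let $t\in S_i$ be regular. Choose two nonempty relatively open subsets of the slice at $t$ such that one lies strictly below the other in all coordinates $j\ne i$. What we have just proved gives $L_t\perp M_t$. So $F(z,y)=0$ whenever $y_i=z_i=t$. Regular points are dense and $F$ is continuous, so (i) holds. Proposition 11 with $m=p$ completes the proof. $\square$

Theorems 8 and 12 together prove Theorem 4.

## 6 Special objectives and other ordering cones

### 6.1 A semialgebraic objective

The objective in Theorem 8 involves the irregular functions $\alpha$ and $\beta$. At the cost of more variables, all the irregularity can be moved into the multipliers. For real symmetric $n\times n$ matrices $P,R$, put
$$g(P,R):=\sup_{s\ge0}\min\Big\{s,\ \big(p+\lambda_{\max}(P-\tau(s)R)\big)^+\Big\}.$$
This function is nonnegative, Lipschitz, quasiconvex and semialgebraic. It is a globally defined variant of the largest generalized eigenvalue, a classical quasiconvex criterion (Boyd and El Ghaoui 1993).

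**Theorem 13** *There is an absolute integer constant $C$ such that, for every $p\ge2$ and $n=C^p$, the objective*
$$f(P_1,R_1,\dots,P_p,R_p):=\big(g(P_1,R_1),\dots,g(P_p,R_p)\big)$$
*has independent multipliers.*

*Proof* By the embedding theorem of Assouad (1983), there are $N\in\mathbb N$, $\Lambda\ge1$ and $\omega:[0,1]\to\mathbb R^N$ such that
$$|s-t|\le\|\omega(s)-\omega(t)\|^2\le\Lambda|s-t|.$$
Apply Lemma 6 with $\Lambda\varepsilon^2\le1/(2p)$, and put
$$\tilde\kappa(s,t):=(\tau(t)-\tau(s))\,Q(t,s)^2,\qquad\tilde Q(s,t):=\|\omega(\tau(t))-\omega(\tau(s))\|^2\,Q(s,t)^2.$$
For $s<t$, (1) gives $0<Q(s,t)\le\varepsilon Q(t,s)$. Thus $\tilde\kappa/\tilde Q\ge1/(\Lambda\varepsilon^2)$ for $s<t$, and $\tilde\kappa/\tilde Q\ge-\varepsilon^2$ for $s>t$. So Lemma 7 applies to $\tilde\kappa$ and $\tilde Q$.

Consider the list of $C:=3N+4$ functions consisting of $\beta$ and the products of one of $1,\omega_1\circ\tau,\dots,\omega_N\circ\tau$ with one of $1,\alpha,\alpha^2+\beta$. Let $b(z)\in\mathbb R^n$ be the vector of all products $g_1(z_1)\cdots g_p(z_p)$ with factors from this list. The map $b$ is bounded, and one of its entries is $1$. Define
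$$\langle x,x_z^*\rangle:=\|b(z)\|^{-2}\sum_{i=1}^pe^{-z_i}\,b(z)^{\mathsf T}\big(P_i-\tau(z_i)R_i\big)b(z).$$
If $f(x)<z$, then $\lambda_{\max}(P_i-\tau(z_i)R_i)<z_i-p$ for all $i$. So (a) follows as in Theorem 8.

For (b), put $w:=y+\frac\delta2\mathbf 1$. By (1), there is $c>0$ such that $\tilde Q(s,w_k)\ge c$ for all $k$ and all $s\le y_k$. The function
$$z\mapsto e^{w_i}Q(w_i,z_i)^2\prod_{j\ne i}\big(\tilde Q(z_j,w_j)+c\big)$$
is a sum of squares of linear combinations of the entries of $b$. It therefore equals $b(z)^{\mathsf T}R_i^0b(z)$ for some positive semidefinite $R_i^0$. Take $R_i:=\lambda(R_i^0+\theta I)$ and $P_i:=\tau(w_i)R_i$, with $\lambda,\theta>0$. If $y\not<z$, Lemma 7 yields
$$\lambda^{-1}\|b(z)\|^2\langle x,x_z^*\rangle\ge c^p-p\theta\sup\|b\|^2.$$
Fix $\theta$ so small that the right-hand side is nonnegative. For $s>y_i+\delta$, we have
$$\lambda_{\max}(P_i-\tau(s)R_i)\le-\lambda\theta\big(\tau(y_i+\delta)-\tau(w_i)\big).$$
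For large $\lambda$, this is at most $-p$, and then $f(x)\le y+\delta\mathbf 1$. $\square$

### 6.2 Nonsimplicial cones

A simplicial cone becomes $\mathbb R^p_+$ after a linear change of coordinates, so the preceding results apply to it. For all other cones, even a single upper image cannot be prescribed freely. We use two known results.

- If $f$ is $D$-quasiconvex and $\ell$ generates an extreme ray of $D^+$, then $\ell\circ f$ is quasiconvex (Benoist et al. 2003).
- If the union of $r\ge2$ compact convex sets in a Euclidean space is convex, and any $r-1$ of them have a common point, then all of them do (Klee 1951; Berge 1959).

**Theorem 14** *Let $D\subset\mathbb R^p$ be a nonsimplicial pointed closed convex cone with nonempty interior. Then there is a nonempty finite set $W$ such that $\operatorname{cl}(f(K)+D)\ne W+D$ for every $X$, every admissible $f$ and every closed convex cone $K\subseteq X$.*

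*Proof* The cone $D^+$ has more than $p$ extreme rays. Take a minimal linearly dependent family of generators $\ell_k$ of distinct extreme rays. Since $D^+$ is pointed, we may rescale them so that
$$\sum_{i\in I}\ell_i=\sum_{j\in J}\ell_j,$$
where $I$ and $J$ are nonempty and partition the index set. Extremality gives $|I|\ge2$.

For $i\in I$, the functionals $\ell_k$ with $k\ne i$ are linearly independent. Choose $y^i$ such that $\ell_j(y^i)=-1$ for $j\in J$ and $\ell_k(y^i)=-|J|-1$ for $k\in I\setminus\{i\}$. Then $\ell_i(y^i)\ge1$. With $W:=\{y^i:i\in I\}$, we have $\max_{i\in I}\ell_i\ge1$ on $W+D$.

Suppose that $\operatorname{cl}(f(K)+D)=W+D$. Then there are $x^i\in K$ with $\ell_k(f(x^i))<0$ for all $k\ne i$. Let $\Sigma$ be the standard simplex in $\mathbb R^I$, and put $h(\sigma):=f(\sum_i\sigma_ix^i)$. By quasiconvexity, $\ell_j\circ h<0$ on $\Sigma$ for every $j\in J$. Hence the relatively open convex sets $O_i:=\{\ell_i\circ h<0\}$, $i\in I$, cover $\Sigma$. Moreover, $O_i$ contains all vertices other than the $i$th.

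Shrink this cover to compact sets containing the same vertices, and take their convex hulls, which still lie in the sets $O_i$. The Klee–Berge theorem gives a point $\sigma\in\bigcap_{i\in I}O_i$. This contradicts $h(\sigma)\in W+D$. $\square$

## 7 Conclusion

For the componentwise order and normalized upper sets, a single quasiconvex objective generates every dual image set, with one fixed multiplier for each dual point of $Z$. The least number of variables satisfies $d(p)^{1/p}\to3$ (Theorem 4). The objective can be semialgebraic if more variables are allowed (Theorem 13). Among finite-dimensional ordering cones, only the simplicial ones allow arbitrary upper images (Theorem 14).

Our results have two limitations. The bounds in Theorem 4 differ by a factor $p$. Also, the lower bound concerns one objective together with an inclusion-preserving family of cones; it makes no claim about the number of variables needed for an individual upper set.

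For further research, it would be interesting to determine the exact order of $d(p)$, and to decide whether semialgebraic objectives can attain the growth rate $3$.
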